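# Perfect Generalization in Support Vector Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that support vector machines (SVMs) undergo a sharp transition to perfect generalization, at which all $2^N$ binary inputs become correctly classified. The rule is linear, with bounded integer weights of odd sum, a finite fraction of which are $\pm1$. The number $m$ of uniformly random examples ranges between $N^{5/2+\delta}$ and $N^3$. The kernel is a power series in the inner product, with nonnegative coefficients and with a linear, a quadratic and some higher term; the Gaussian kernel is an example. The transition occurs at $m_c$ of order $N^{17/6}$. Its exact location is fixed by the ground state energy of the Sherrington–Kirkpatrick spin glass, and the logarithm of the error below $m_c$ by the free energy of that model. Adding the mirror image of every example gives perfect generalization in the whole range.

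PACS numbers: 87.10.+e, 05.90.+m, 75.10.Nr

One of the best known results of the Statistical Mechanics of learning is that generalization can become perfect. A perceptron with binary weights identifies a binary teacher after a number of examples proportional to the input dimension $N$ [1,2]. This transition relies on the discreteness of the student. With continuous weights one usually finds a gradual decay of the generalization error $\epsilon_g$.

Support vector machines [3] have continuous weights, and with a Gaussian kernel they have as many weights as there are binary inputs. Dietrich, Opper and Sompolinsky [4] asked what a surplus of weights costs when the rule is simple. For binary inputs, a linear teacher with weights $\pm1$ and $m=\alpha N$ examples, their replica calculation gave $\epsilon_g\sim\alpha^{-2/3}$ for nonlinear kernels, against $\alpha^{-1}$ for the linear one.

Rigorous learning curves have since been found for maximal margin classifiers on the proportional scale [5], for kernel regression on all polynomial scales [6,7], and for random features on the quadratic scale [8]. They resolve errors of order one. Sharp margin bounds [9] give $\epsilon_g=O(N^2/m)$ for the present problem, which drops below $2^{-N}$ only for exponentially large $m$. Exponential convergence in $m$ is known for suitable fixed distributions [10]. None of these results locates the point at which the last error disappears, a question whose importance has been argued in [11].

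In this letter we find that point, together with the learning curve that leads to it. Inputs $x\in\{-1,1\}^N$ are labelled by $\sigma(x)=\operatorname{sign}u(x)$, where $u(x)=B\cdot x$. For a fixed constant $A$ we assume

$$B_i\in\mathbb Z,\qquad |B_i|\le A,\qquad \#\{i:|B_i|=1\}\ge N/A,\qquad \sum_iB_i\ \text{odd}.\tag{1}$$

Thus $u$ is always an odd integer. For odd $N$, the linear teacher of [4] is included. The kernel is $K(x,y)=k(x\cdot y/N)$, with a fixed function

$$k(t)=\sum_{j\ge0}a_jt^j,\qquad a_j\ge0,\quad a_1>0,\quad a_+:=\sum_{j\ge3}a_j<\infty .\tag{2}$$

The examples $x^\mu$ are independent and uniform, with labels $\sigma_\mu$. Their number satisfies

$$N^{5/2+\delta}\le m\le N^3\tag{3}$$

for a fixed $0<\delta<1/3$.

The SVM is the function $f$ of least norm in the Hilbert space of $K$ with $\sigma_\mu f(x^\mu)\ge1$ for all $\mu$. A function obeying these constraints is the SVM exactly when $f=\sum_\mu\alpha_\mu\sigma_\mu K(\cdot,x^\mu)$ with multipliers $\alpha_\mu\ge0$ that vanish for all slack constraints. Examples with $\alpha_\mu>0$ are the support vectors. The error $\epsilon_g$ is the fraction of all inputs with $\sigma(x)f(x)\le0$.

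The answer involves the Sherrington–Kirkpatrick (SK) model [12]. Let $H_{\rm SK}(x)=N^{-1/2}\sum_{i<j}g_{ij}x_ix_j$, with independent standard Gaussian couplings, and put

$$F(\beta)=\lim_{N\to\infty}\frac1N\,\mathbb E\ln\Big(2^{-N}\sum_xe^{\beta H_{\rm SK}(x)}\Big),\qquad \mathcal I(E)=\sup_\beta\,[\beta E-F(\beta)].$$

The limit exists and is given by Parisi's formula [13]. It is even, convex and differentiable [14]. It equals $\beta^2/4$ for $|\beta|\le1$ and is smaller otherwise [15]. The ground state energy $E_*=\lim N^{-1}\mathbb E\max H_{\rm SK}$ is numerically $0.763$, and $|\beta|E_*-\ln2\le F(\beta)\le|\beta|E_*$. Hence $\mathcal I(E)=E^2$ for $0\le E\le1/2$, and $\mathcal I$ is continuous, increasing and smaller than $\ln2$ on $[0,E_*)$.

**Theorem 1.** *Assume (1)–(3), $a_2>0$ and $a_+>0$. Define*

$$m_c=\sqrt{\frac\pi8}\,\Big(\frac{E_*a_+}{a_1}\Big)^{2/3}|B|^{7/3}N^{5/3},\qquad E=E_*\Big(\frac m{m_c}\Big)^{3/2},\tag{4}$$

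*where $|B|$ is the Euclidean length. With probability tending to one as $N\to\infty$:*

*(a) The support vectors are exactly the examples with $|u|=1$.*

*(b) If $\limsup m/m_c<1$, then $\ln\epsilon_g=-(1+o(1))\,N\,\mathcal I(E)$.*

*(c) If $\liminf m/m_c>1$, then $\epsilon_g=0$.*

Since $|B|$ is of order $\sqrt N$, the threshold is of order $N^{17/6}$ for all these kernels. This is less than the number of cubic monomials. For weights $\pm1$ and the kernel $\exp(-|x-y|^2/N)$, Eq. (4) gives $m_c\approx0.589\,N^{17/6}$.

For $E\le1/2$, that is up to $m\approx0.754\,m_c$, the learning curve is explicit:

$$\ln\epsilon_g=-(1+o(1))\Big(\frac8\pi\Big)^{3/2}\Big(\frac{a_1}{a_+}\Big)^2\frac{m^3}{N^4|B|^7}.$$

Beyond this point it is governed by the phase of broken replica symmetry, although training is a convex problem. At any fixed fraction of $m_c$ smaller than one, exponentially many inputs are misclassified, yet a random test set of polynomial size will typically contain none of them. The fraction of support vectors stays of order $N^{-1/2}$ and shows no trace of the transition.

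The coefficient $a_2$ does not appear in (4), but it must be positive. The delay is caused by the quadratic and the higher terms acting together.

**Theorem 2.** *Assume (1)–(3). If $a_2=0$ or $a_+=0$, then $\epsilon_g=0$ with probability tending to one. The same holds for every kernel (2) if the examples $(-x^\mu,-\sigma_\mu)$ are added to the training set.*

A symmetry of order two therefore saves a factor $N^{1/3-\delta}$ in the number of examples.

The exponent can be understood from a rough argument. About $s\sim m/\sqrt N$ examples have $|u|=1$. The function $u$ has squared norm of order $N^2$, so the SVM lowers its coefficient from $1$ by an amount of order $N^2/s$. It makes up the missing margin by memorizing these examples with its high order weights. The quadratic weights fit a small part of the same residual and become random couplings of size $N^2/s^{3/2}$. Their largest effect on any input is $N^{3/2}$ times this size, and it falls below the margin when $s\sim N^{7/3}$.

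The rest of the letter contains the proofs. The main difficulty is to control $f$ at all $2^N$ inputs at once, for which mean square estimates are too weak.

By flipping input coordinates we may take $B_i\ge0$. Put $\nu=N^{-1/2}$, and let $C$ denote constants independent of $N$. An event is *overwhelming* if its complement has probability smaller than every power of $1/N$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\epsilon Y$ is overwhelming for every fixed $\epsilon>0$. Such bounds survive polynomially many unions. They pass to moments when $Y$ is deterministic and $X/Y$ is polynomially bounded. The symbol $\|\cdot\|$ denotes the operator norm of a matrix, or the root mean square of a function on the cube. Besides Hoeffding's inequality, we use three standard facts.

(i) A polynomial $g$ of fixed degree $d$ satisfies $|g|>\tau\|g\|$ on a fraction at most $C\exp(-\tau^{2/d}/C)$ of the cube [16].

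(ii) A sum of $s$ independent, identically distributed, polynomially bounded vectors of length $\prec R$ deviates from its mean by $\prec R\sqrt s$. This follows from the Marcinkiewicz–Zygmund inequality.

(iii) Independent centered matrices $Y_\mu$ of polynomial size, with $\|Y_\mu\|\le R$, obey the Bernstein bound [17]

$$\Big\|\sum Y_\mu\Big\|\prec R+\Big\|\sum\mathbb EY_\mu Y_\mu^\top\Big\|^{1/2}+\Big\|\sum\mathbb EY_\mu^\top Y_\mu\Big\|^{1/2}.$$

In particular, for independent vectors with $|v_\mu|^2\le R$ and $\Sigma=\sum\mathbb Ev_\mu v_\mu^\top$, we have $\|\sum v_\mu v_\mu^\top-\Sigma\|\prec R+\sqrt{R\|\Sigma\|}$.

We begin with the boundary layer $\mathcal L=\{x:|u(x)|=1\}$. Write $x_T=\prod_{i\in T}x_i$. For a multilinear polynomial $g=\sum_T\hat g_Tx_T$, define

$$[g]_l=\sum_{|T|=l}\hat g_TB_T,\qquad \partial g=\sum_jB_j\,\partial_jg .$$

We call $g$ *transverse* if $\partial g=0$.

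**Lemma 1.** *The layer $\mathcal L$ has measure $p=(1+o(1))\sqrt{8/\pi}/|B|$. For $y$ uniform on $\mathcal L$, and uniformly in $g$ of bounded degree,*

$$g(y)\prec\|g\|,\qquad \mathbb E\,\sigma(y)g(y)\prec\nu^3\|g\|+\sum_{l\ \rm odd}\nu^{l+1}|[g]_l| .\tag{5}$$

*If $g$ is transverse, then $\mathbb E\,\sigma g\prec\nu^3\|g\|$ and $\mathbb Eg^2=(1+O_\prec(\nu))\|g\|^2$.*

*Proof.* Since $u$ is odd,

$$1_{\mathcal L}=\frac2\pi\int_{-\pi/2}^{\pi/2}\cos\theta\,e^{i\theta u}d\theta,\qquad \sigma1_{\mathcal L}=\frac2{\pi i}\int_{-\pi/2}^{\pi/2}\sin\theta\,e^{i\theta u}d\theta .$$

The cube average of $x_Te^{i\theta u}$ is $\prod_{j\in T}(i\sin\theta B_j)\prod_{j\notin T}\cos\theta B_j$. For $|\theta|>\nu\ln N$, the unit weights make this smaller than every power of $1/N$. For the remaining $\theta$, use $\tan\theta B_j=\theta B_j+O(|\theta|^3)$ and $\sum_{|T|=l}|\hat g_T|\le N^{l/2}\|g\|$. The cube average of $ge^{i\theta u}$ is then

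$$\Big(\prod_j\cos\theta B_j\Big)\Big(\sum_l(i\theta)^l[g]_l+O_\prec(\nu^2\|g\|)\Big),\tag{6}$$

and the first factor is $(1+o(1))e^{-\theta^2|B|^2/2}$.

Taking $g=1$ gives $p$. The law of $y$ has density at most $C\sqrt N$, so (i) gives the first part of (5). The second follows from (6), because $\sin\theta\prec\nu$ and the terms with even $l$ integrate to zero.

Finally, $l[g]_l=[\partial g]_{l-1}$ for every $g$. For transverse $g$, this shows that $[g]_l=0$ for $l\ge1$. Moreover $\partial(g^2)=-2\sum_jB_jx_j(\partial_jg)^2$, whose norm is at most $C\sum_j\|\partial_jg\|^2\le C\|g\|^2$ by (i). Thus $\nu^l|[g^2]_l|\le C\nu\|g\|^2$ for $l\ge1$, and we apply (6) to $g^2$. ∎

We condition on which examples lie in $\mathcal L$ and number these $1,\dots,s$. We may assume $s=(1+o(1))mp$. They are independent and uniform on $\mathcal L$, and the other examples are independent and uniform on its complement. Our two small parameters are

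$$\rho=N/\sqrt s,\qquad \omega=\sqrt{s/N^3},\qquad\text{with}\quad \rho\omega=\nu,\quad \omega\le C\rho,\quad \rho\le CN^{-\delta/2}.\tag{7}$$

The case $a_+=0$ of Theorem 2 can be settled at once. Every candidate function is an orthogonal sum $cu+g$. Here $g(x)=v\cdot x+g_e(x)$, with $v\perp B$ and $g_e$ an even polynomial of degree at most two.

For $|v|=1$, Lemma 1 shows that $\sigma(y)\,v\cdot y$ has mean $\prec\nu^3$, second moment $1+o(1)$ and fourth moment $\prec1$. By Hölder's inequality, it is nonpositive with probability at least $N^{-\delta/2}$. This bound is trivial for $v=0$. Whenever $\sigma(y)\,v\cdot y\le0$, one of the points $\pm y$ has $\sigma g\le0$. So each set $\{\sigma g\le0\}$ has probability at least $p_0=N^{-\delta/2}/2$ in $\mathcal L$.

These sets form a class of VC dimension at most $N^2$. Since $s\gg N^2p_0^{-1}\ln(1/p_0)$, the examples hit all of them with probability tending to one [18]. The constraints then force $c\ge1$. As $u$ itself satisfies the constraints, $f=u$.

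From now on $a_+>0$. Rescaling $k$ does not change $f$, so we set $a_+=1$.

The labels are functions of the inputs, but on $\mathcal L$ they can be turned into independent noise. Let $n$ be the number of unit weights. For $y\in\mathcal L$, choose $j$ uniformly among the coordinates with $B_j=1$ and $y_j=\sigma(y)$. Flipping $y_j$ gives a point of $\mathcal L$ with the opposite label. We call the unordered pair of these two points the *edge* of $y$. Any polynomial splits as

$$g(y)=g^0+\sigma(y)g^1,$$

where the mean $g^0$ over the two endpoints and $g^1=\partial_jg(y)$ depend only on the edge.

There are $(n+1-\sigma w)/2$ choices for $j$, where $w=\sum_{B_i\ne1}B_iy_i\prec\sqrt N$. If there are none, the edge is $\{y\}$ and $g^1=0$. In all cases, Bayes' rule gives

$$\mathbb E[\sigma\mid\text{edge}]=w/(n+1)\prec\nu .\tag{8}$$

It is overwhelming that there are at least $n/4$ choices. For bounded degree, Lemma 1 and $\sum_j\|\partial_jg\|^2\le C\|g\|^2$ therefore give

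$$g^0\prec\|g\|,\qquad \mathbb E(g^1)^2\prec\nu^2\|g\|^2 .\tag{9}$$

Choose an edge independently for each of the $s$ examples, and put $\xi_\mu=\sigma_\mu-\mathbb E[\sigma_\mu\mid\text{edge}]$. Given all edges, the $\xi_\mu$ are independent, centered and bounded.

We next decompose the kernel. Write $t=x\cdot y/N$ and $k_>(t)=\sum_{j\ge7}a_jt^j$. Expanding the lower powers gives $\sum_{j\le6}a_jt^j=\sum_T\Lambda_{|T|}x_Ty_T$. The power $t^j$ contributes an amount of exact order $N^{-(j+l)/2}$ to $\Lambda_l$ if $j-l$ is even and nonnegative, and nothing otherwise. In particular,

$$\Lambda_l=l!\,a_lN^{-l}+O(N^{-l-1}).$$

Each degree is thus either *strong*, with $\Lambda_l\ge N^{-2}/C$, or *weak*, with $\Lambda_l\le CN^{-\max(l,3)}$. Degree 1 is strong. Degree 2 is strong exactly when $a_2>0$, and then degree 0 is strong too.

The weak degrees add up to $\psi(x)\cdot\psi(y)=\chi(t)$, where $\psi$ has components $\sqrt{\Lambda_{|T|}}\,x_T$. We have $|\psi|\le C$, $|\psi^1|\le C\nu$ and $\|v\cdot\psi\|\le C\nu^3|v|$. By Newton's identities, $\sum_{|T|=l}x_Ty_T$ is a fixed linear combination of terms $(Nt)^aN^b$ with $a+2b\le l$. So $\chi$ is a polynomial with

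$$|\chi(t)|\le C(|t|+\nu)^3,\qquad |\chi'(t)|\le C(|t|+\nu)^2\qquad(|t|\le1).\tag{10}$$

Let $\phi(x)$ list an orthonormal basis of the homogeneous transverse polynomials of each strong degree. Then $|\phi|\le N$ and $|\phi^1|\le\sqrt N$. The remaining part of degree 1 is $\lambda u(x)u(y)$, where $\lambda=\Lambda_1/|B|^2$.

In degree 2, the orthogonal complement of the transverse polynomials is spanned by the $N$ functions $u(x)x_i-B_i$. Their Gram matrix is $M=|B|^2I+BB^\top-2\operatorname{diag}(B_i^2)$, so $\|M^{-1}\|\le C/N$. This complement contributes

$$\Lambda_2\,(u(x)x-B)\cdot M^{-1}(u(y)y-B).\tag{11}$$

If $a_2>0$, we add the constant $\Lambda_2B\cdot M^{-1}B$ to $\Lambda_0$ and call the rest

$$K_*(x,y)=\Lambda_2\big[u(x)u(y)\,x\cdot M^{-1}y-\zeta(x)-\zeta(y)\big],\qquad \zeta(x)=u(x)\,x\cdot M^{-1}B .$$

The vector $M^{-1}B$ differs from $B/(2|B|^2)$ by a vector of length $O(\nu^3)$, so $|\zeta(x)|\le Cu(x)^2/N$. If $a_2=0$, put $K_*=0$. Altogether,

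$$K=\lambda u(x)u(y)+K',\qquad K'=\phi(x)\cdot\Lambda\phi(y)+K_*(x,y)+\chi(t)+k_>(t),\tag{12}$$

where $\Lambda$ is diagonal. The matrix $\Gamma=(s\Lambda)^{-1}$ has norm at most $C\rho^2$.

Let $X,U,V$ be the matrices with rows $x^\mu$, $\phi(x^\mu)/\sqrt s$ and $\psi(x^\mu)$, for $\mu\le s$. Let $\sigma$ also denote the vector of these labels, and put $D=\operatorname{diag}(\sigma)$. Splitting along the edges gives $U=U_0+DU_1$ and $V=V_0+DV_1$. Define $\Delta$ by writing the Gram matrix of $K'$ as

$$G=sU\Lambda U^\top+I+\Delta ,$$

and let $\Delta_0$ be the off-diagonal part of $V_0V_0^\top$.

That $\Delta$ is small is the mechanism found in [4] and proved for kernel regression in [6]. We need the finer fact that it is close to $\Delta_0$, which depends only on the edges.

**Lemma 2.** *We have $\|X\|\prec\sqrt s$, $\|V\|\prec1$, and*

$$\|U^\top U-I\|\prec\rho,\qquad \|U-U_0\|\prec\nu,\qquad \|U^\top U-U_0^\top U_0\|\prec\nu\rho,\tag{13}$$

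$$|U^\top\sigma|\prec N,\qquad |U^\top\sigma-U_0^\top\xi|\prec\sqrt N,\tag{14}$$

$$\|\Delta_0\|\prec\omega,\qquad \|\Delta-\Delta_0\|\prec\omega^2,\qquad |\Delta\sigma-\Delta_0\xi|\prec\omega^2N.\tag{15}$$

*Proof.* Lemma 1 and (9) control the second moment matrices of all rows. Fact (iii) then gives the bounds on $X$, $V$ and $U^\top U-I$. It also gives $\|V_0\|\prec1$ and $\|U_1\|+\|V_1\|\prec\nu$.

To finish (13), it suffices to bound $U_0^\top DU_1$. By (8), replacing $D$ by $\operatorname{diag}(\xi)$ costs $\prec\nu^2$. Given the edges, (iii) applies with $R=2N^{3/2}/s$ and with both variance terms $\prec\sqrt{N/s}=\nu\rho$.

The vectors $\sigma_\mu\phi(x^\mu)$ and $\sigma_\mu\phi(x^\mu)-\xi_\mu\phi_\mu^0=(\sigma_\mu-\xi_\mu)\phi^0_\mu+\phi^1_\mu$ have the same mean, of length $\prec\nu^3$. Their lengths are at most $N$ and $\prec\sqrt N$, respectively. So (14) follows from (ii).

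For (15), take disjoint sets of examples $S,S'$ and condition on those in $S'$. Let $Q$ consist of the rows of $V_0$, or of $V_1/\nu$, indexed by $S'$. These rows have bounded length, and $\|Q\|\prec1$. By (9), the independent vectors $Q\psi^0_\mu$, $\mu\in S$, have second moment matrices of norm $\prec\nu^6$ and squared lengths $\prec s\nu^6=\omega^2$. Truncating their lengths and using (iii), we find that the matrix they form has norm $\prec\omega$.

Repeated halving of $\{1,\dots,s\}$ writes the off-diagonal part of a matrix as a sum of $O(\ln s)$ matrices, each made of such blocks in disjoint rows and columns. Hence $\|\Delta_0\|\prec\omega$, and the off-diagonal part of $V_0V_1^\top$ has norm $\prec\nu\omega$. The off-diagonal part of $VV^\top$ thus differs from $\Delta_0$ by $\prec\nu\omega$.

On the diagonal, $\chi(1)+k_>(1)=1+O(1/N)$. The off-diagonal part due to $k_>$ has norm $\prec s\nu^7\le C/N$. If $G_*$ is the Gram matrix of $K_*$, we conclude that

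$$\|\Delta-\Delta_0-G_*\|\prec\nu\omega .$$

The formula for $K_*$ gives $\|G_*\|\prec s/N^3=\omega^2$. On $\mathcal L\times\mathcal L$, this kernel is $O(N^{-2})$ and even in each argument, while $\sigma$ is odd. Hoeffding's inequality therefore bounds each component of $G_*\sigma$ by $\prec\sqrt s/N^2=\nu\omega$. Also $|\Delta_0(\sigma-\xi)|\prec\nu\omega\sqrt s$ by (8). Since $\nu\le\omega$ and $\nu\omega\sqrt s=\omega^2N$, this proves (15). ∎

In particular, $G\ge I/2$ is overwhelming. Define

$$z=G^{-1}\sigma,\qquad h(x)=\sum_{\mu\le s}z_\mu K'(x,x^\mu),\qquad \kappa=\lambda\,\sigma\cdot z .$$

Then $h(x^\mu)=\sigma_\mu$ for $\mu\le s$. We will show that the SVM is

$$f=\frac{\kappa u+h}{1+\kappa}=\frac1{1+\kappa}\sum_{\mu\le s}z_\mu K(\cdot,x^\mu).\tag{16}$$

Put $\gamma=z-\sigma$ and $\vartheta=s\Lambda U^\top z$. The first term of $K'$ contributes $\phi(x)\cdot\vartheta/\sqrt s$ to $h$.

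**Lemma 3.** *We have $|\gamma|+|\vartheta|\prec N$. There is a matrix of norm $\prec1$, depending only on the edges, which maps $\xi$ to a pair $(\gamma_0,\vartheta_0)$ with*

$$|\gamma-\gamma_0|+|\vartheta-\vartheta_0|\prec\sqrt N.\tag{17}$$

*There is a matrix $L$, depending only on the edges, such that*

$$\vartheta=U^\top\sigma+L\xi+r,\qquad \|L\|\prec\rho,\qquad |r|/\sqrt s\prec\nu\rho^2+\nu\omega .\tag{18}$$

*It is overwhelming that $0<\sigma_\mu z_\mu\le4$ for all $\mu\le s$.*

*Proof.* The equation $Gz=\sigma$ and the definition of $\vartheta$ read

$$\begin{pmatrix}I+\Delta&U\\U^\top&-\Gamma\end{pmatrix}\begin{pmatrix}\gamma\\ \vartheta\end{pmatrix}=-\begin{pmatrix}\Delta\sigma\\U^\top\sigma\end{pmatrix}.\tag{19}$$

By (13), $U$ is within $o(1)$ of a matrix $W$ with orthonormal columns. For such a matrix,

$$\begin{pmatrix}I&W\\W^\top&0\end{pmatrix}^{-1}=\begin{pmatrix}I-WW^\top&W\\W^\top&-I\end{pmatrix}.$$

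So the matrix in (19) has a bounded inverse. The right side has length $\prec N$, which proves the first claim.

Define $(\gamma_0,\vartheta_0)$ by (19) with $\Delta_0,U_0,\xi$ in place of $\Delta,U,\sigma$. Since $\omega^2\le C\nu$, the matrix changes by $\prec\nu$ and the right side by $\prec\sqrt N$. This proves (17).

Multiply the first row of (19) by $U^\top$ and subtract the second. This gives

$$\vartheta-U^\top\sigma=-(U^\top U+\Gamma-I)\vartheta-U^\top\Delta\sigma-U^\top\Delta\gamma .$$

Let $L\xi$ be the right side with $U_0,\Delta_0,\xi,\gamma_0,\vartheta_0$ substituted. Then $\|L\|\prec\rho$. By Lemma 2 and (17), the substitution changes the first term by $\prec\nu\rho N+\rho\sqrt N$, and each of the other two by $\prec\omega^2N$. Dividing by $\sqrt s=N/\rho$ proves (18).

For the last claim we use a leave-one-out argument, as in [19]. Block inversion gives

$$z_\mu=(G^{-1})_{\mu\mu}\big(\sigma_\mu-\tilde h(x^\mu)\big),\qquad 0<(G^{-1})_{\mu\mu}\le2 .$$

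Here $\tilde h$ is built from the other $s-1$ examples, to which the preceding estimates also apply. Consider its four parts in (12) at the independent point $x^\mu$. The $\phi$ part is a polynomial of norm $\prec\rho$. The $\chi$ part is a polynomial of norm $\prec\nu^3\sqrt s=\omega$. The $K_*$ part is $\sigma_\mu$ times a linear function of norm $\prec\omega^2$, plus a term $\prec\omega^2$. The $k_>$ part is $\prec s\nu^7$. By (5), $\tilde h(x^\mu)\prec\rho$, and the claim follows. ∎

Equation (17) allows us to use Hoeffding's inequality at the level $e^{-CN}$, and so to take a union bound over the whole cube.

**Lemma 4.** *Simultaneously for all $x$, we have $h(x)-\phi(x)\cdot\vartheta/\sqrt s\prec|u(x)|/\rho$.*

*Proof.* We have $|X^\top Dz|\prec s$, $\sum z_\mu\prec N\sqrt s$ and $|\zeta(x)|\le C|u(x)|$. The $K_*$ part of $h$ is therefore

$$\prec N^{-2}|u(x)|\,(\nu s+N\sqrt s)\le C|u(x)|/\rho .$$

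Put $t_\mu=x\cdot x^\mu/N$ and $\tau=\nu\ln N$. For fixed $x$, we have $\mathbb P(|t_\mu|>b)\le C\sqrt Ne^{-Nb^2/2}$. Hence $\mathbb E\exp(\frac N4t_\mu^21_{|t_\mu|>\tau})\le1+N^{-10}$. By Markov's inequality and a union bound, it is overwhelming that

$$\sum_\mu t_\mu^2\,1_{|t_\mu|>\tau}\le8\qquad\text{for all }x .$$

Since $|z_\mu|\le4$, the $k_>$ part of $h$ is at most $C(1+s\tau^7)\le C$. By (10), we may also replace $\chi$, at cost $C$, by the function $\bar\chi$ obtained by clipping its argument to $[-\tau,\tau]$. This function is $\prec\nu^3$ and has Lipschitz constant $\prec\nu^2$. It remains to bound

$$\sum_\mu\sigma_\mu\bar\chi(t_\mu)+\sum_\mu\gamma_\mu\bar\chi(t_\mu).$$

By Hoeffding's inequality, the first sum differs from its mean by $\prec\sqrt{Ns}\,\nu^3=1/\rho$ for all $x$. Clipping changes the mean negligibly, so we apply (5) to $g(y)=\chi(x\cdot y/N)$, which has $\|g\|\le C\nu^3$. The only odd degrees present are $l=3,5$. Newton's identities for the numbers $x_iB_i$ give

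$$|[g]_l|\le C(|u(x)|/N+\nu)^l\le C\nu|u(x)| .$$

The mean is thus $\prec s\nu^5|u(x)|\le|u(x)|/\rho$.

In the second sum, replace $x^\mu$ by the midpoint of its edge. This moves $t_\mu$ by at most $1/N$ and costs $\prec|\gamma|\sqrt s\,\nu^4\prec1/\rho$. Then replace $\gamma$ by $\gamma_0$, which costs $\prec\sqrt{Ns}\,\nu^3=1/\rho$ by (17). What remains is a linear form in $\xi$. Its coefficient vector depends only on $x$ and the edges, and has length $\prec\sqrt s\,\nu^3$ uniformly in $x$. Given the edges, Hoeffding's inequality bounds it by $\prec1/\rho$ for all $x$. ∎

We can now verify (16). Lemma 3 gives $\kappa=(1+o(1))\lambda s$, which is of order $\rho^{-2}$. The function (16) has margin exactly one on the examples in $\mathcal L$, and their multipliers $\sigma_\mu z_\mu/(1+\kappa)$ are positive.

The other examples have $|u|\ge3$ and are independent of $\vartheta$. At each of them, $\phi\cdot\vartheta/\sqrt s\prec\rho$ by (i). Lemma 4 then shows that their margins are $(1+o(1))|u|>1$. Hence (16) is the SVM, and Theorem 1(a) is proved.

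We can also complete Theorem 2. If $a_2=0$, then $\phi$ has at most $N$ components and $|\phi|\le C\sqrt N$. Each component of $\vartheta_0$ is $\prec1$, so (17) gives $|\vartheta|\prec\sqrt N$. By Lemma 4, $h(x)\prec|u(x)|/\rho$ for all $x$. This is $o(\kappa|u(x)|)$, so $\epsilon_g=0$.

When mirror images are added, $-f(-x)$ solves the same problem as $f(x)$. By uniqueness, $f$ is odd. It is therefore the SVM of the original examples for the kernel $(k(t)-k(-t))/2$, which has $a_2=0$. This proves Theorem 2.

Now let $a_2>0$. Write $q(x)=(x_ix_j)_{i<j}$, and let $P$ project onto the coefficient vectors of transverse quadratic forms. The quadratic part of $\phi(x)\cdot U^\top\sigma/\sqrt s$ is $\sqrt{N/s}\,H(x)$, where

$$H(x)=\frac{J\cdot q(x)}{\sqrt N},\qquad J=\frac1{\sqrt s}\sum_{\mu\le s}\sigma_\mu Pq(x^\mu).$$

By (ii) and Lemma 1, its constant and linear parts have a coefficient vector of length $\prec\sqrt{N/s}$. They are thus $\prec\rho$ everywhere. Lemma 4 and (18) give, for all $x$,

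$$h(x)=\sqrt{N/s}\,H(x)+R_1(x)+R_2(x)+O_\prec(|u(x)|/\rho),\tag{20}$$

where $R_1=\phi\cdot L\xi/\sqrt s$ and $R_2=\phi\cdot r/\sqrt s$.

The couplings $J$ are dependent, but they have the free energy of the SK model. We show this by Lindeberg's method, which is used for independent couplings in [20]. A restriction of the SK model to a central layer also occurs in [21]. Let $\mathcal L_+=\{u=1\}$, and put $Z_\Omega[J]=2^{-N}\sum_{x\in\Omega}e^{\beta J\cdot q(x)/\sqrt N}$.

**Lemma 5.** *Let $\beta=\beta_N$ be bounded, with $N\beta^2\ge N^\delta$. If $\Omega$ is the cube or $\mathcal L_+$, then $\ln Z_\Omega[J]=NF(\beta)+o(N\beta^2)$ in probability.*

*Proof.* Replace the vectors $\sigma_\mu Pq(x^\mu)$ one at a time by centered Gaussian vectors with covariance $P$. The original vectors are centered, by the symmetry $x\to-x$. By Lemma 1, their covariance differs from $P$ by $\prec\nu$.

Let $Y(x)$ be the contribution of one vector to the exponent, and put $\eta=|\beta|\sqrt{N/s}\le C\nu$. Formula (11) shows that $|(I-P)q(y)|\le C$ on $\mathcal L$. Since $q(x)\cdot q(y)=((x\cdot y)^2-N)/2$, we obtain

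$$|Y(x)|\le\eta\,\big((x\cdot x^\mu)^2/N+C\big).$$

The tail bound used in Lemma 4 gives $\mathbb E|Y(x)|^ae^{2|Y(x)|}\prec\eta^a$ for each fixed $a\ge0$, uniformly in $x$. The Gaussian replacement obeys the same bound.

Let $\langle\cdot\rangle$ be the Gibbs average without this vector. Adding the vector changes $\ln Z_\Omega$ by $\ln\langle e^Y\rangle$. For $0\le b\le1$, the third derivative of $\ln\langle e^{bY}\rangle$ is a third cumulant. By Jensen's inequality, its modulus is at most $8\langle|Y|^3e^{|Y|}\rangle\langle e^{|Y|}\rangle$, which has expectation $\prec\eta^3$. The first order Taylor terms have mean zero. The means of the second order terms differ by $\prec\nu\eta^2$.

Summing over the $s$ replacements, and writing $g$ for a standard Gaussian vector, we find

$$\mathbb E\ln Z_\Omega[J]-\mathbb E\ln Z_\Omega[Pg]\prec s\nu\eta^2=\nu N\beta^2 .$$

Also $|\ln\langle e^Y\rangle|\le\langle|Y|e^{|Y|}\rangle$. The Efron–Stein inequality therefore gives $\operatorname{Var}\ln Z_\Omega[J]\prec N\beta^2$, so fluctuations are negligible.

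Write $Z$ for the sum over the cube. Averaging over $(I-P)g$ with Jensen's inequality yields

$$\mathbb E\ln Z_{\mathcal L_+}[g]-C\beta^2/N\le\mathbb E\ln Z_{\mathcal L_+}[Pg]\le\mathbb E\ln Z[Pg]\le\mathbb E\ln Z[g].$$

The law of the SK model is invariant under flipping any spin, so $Z_{\mathcal L_+}[g]/Z[g]$ has mean $p/2$. This ratio is at most one, and hence it exceeds $p/4$ with probability at least $p/4$. Both logarithms are $|\beta|\sqrt N$-Lipschitz in $g$. By Gaussian concentration, their means differ by at most $C(\ln N+|\beta|\sqrt{N\ln N})=o(N\beta^2)$.

It remains to see that $\mathbb E\ln Z[g]=NF(\beta)+o(N\beta^2)$, and we may assume that $\beta$ converges. If the limit is nonzero, this follows from the definition of $F$ and convexity. If $\beta\to0$, use $\mathbb EZ=e^{\beta^2(N-1)/4}$ and $\mathbb EZ^2\le(1-\beta^2)^{-1/2}(\mathbb EZ)^2$. The Paley–Zygmund inequality and concentration then give $\mathbb E\ln Z=N\beta^2/4+O(|\beta|\sqrt N)$. ∎

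We finally count the errors. Fix a small $\theta>0$, and let $\mathcal B$ be the set of inputs with $|R_1|+|R_2|>\theta\lambda s$. Recall that $\lambda s$ is of order $\rho^{-2}$.

Given the edges, $R_1(x)$ is a linear form in $\xi$ whose coefficient vector has length $\prec\rho^2$, uniformly in $x$. By the inequalities of Hoeffding and Markov, with probability tending to one it exceeds $\theta\lambda s/2$ in modulus on a fraction at most $\exp(-\rho^{-7})$ of the cube.

The polynomial $R_2$ has degree two and norm $\prec\nu\rho^2+\nu\omega$. By (i), the corresponding fraction is at most $\exp(-\rho^{-3/4}\min(\sqrt N\rho^{-3},N))$. Hence, with probability tending to one,

$$2^{-N}|\mathcal B|\le\exp\big(-\rho^{-1/2}\min(\rho^{-6},N)\big).\tag{21}$$

The definition (4) and the values of $\lambda$ and $p$ give $\lambda s=(1+o(1))\sqrt{N/s}\,NE$. In particular, $NE^2$ is of order $\rho^{-6}$. So (21) shows that $\mathcal B$ is empty if $E$ stays away from zero. If $E\to0$, its measure is smaller than $e^{-CNE^2}$ for every fixed $C$.

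By (16) and (20), the set $\mathcal E$ of misclassified inputs satisfies

$$\{x\in\mathcal L_+:H(x)\le-(1+2\theta)NE\}\setminus\mathcal B\ \subset\ \mathcal E\ \subset\ \{x:|H(x)|\ge(1-2\theta)NE\}\cup\mathcal B .\tag{22}$$

Lemma 5 at $\pm\beta$ gives $\max|H|/N\le(F(\beta)+\ln2)/\beta+o(1)$ for each fixed $\beta>0$. Letting $\beta$ grow, we obtain $\max|H|\le(E_*+o(1))N$. If $\liminf m/m_c>1$, the right side of (22) is therefore empty for small $\theta$. This proves Theorem 1(c).

For (b) we use the Gärtner–Ellis theorem [22]. It states that a finite and differentiable limit of the scaled cumulant generating function implies a large deviation principle, whose rate is the Legendre transform. Passing to subsequences, we may assume that $E$ converges and that Lemma 5 holds almost surely for a countable dense set of parameters. Convexity extends it to the other parameters.

If the limit of $E$ lies in $(0,E_*)$, apply the theorem to $H/N$ at speed $N$. If $E\to0$, apply it to $H/(NE)$ at speed $NE^2$, where $\beta=bE$ gives the limit $b^2/4$. The factor $p/2$ that normalizes $\mathcal L_+$ is negligible at either speed. In both cases, the two level sets in (22) have measures

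$$\exp\big[-(1+o(1))\,N\,\mathcal I((1\pm2\theta)E)\big],$$

and $\mathcal B$ is negligible in comparison. Letting $\theta\to0$ completes the proof of Theorem 1.

All multipliers in (16) are $O(N^2/s)$ and tend to zero. Theorem 1 thus also holds for the soft margin SVM with any fixed upper bound on the multipliers. The theorems make no claim outside the range (3), and the value of $\epsilon_g$ is left open when $m/m_c\to1$.

---

[1] E. Gardner and B. Derrida, J. Phys. A **22**, 1983 (1989); G. Györgyi, Phys. Rev. A **41**, 7097 (1990).

[2] H. S. Seung, H. Sompolinsky and N. Tishby, Phys. Rev. A **45**, 6056 (1992).

[3] C. Cortes and V. Vapnik, Machine Learning **20**, 273 (1995).

[4] R. Dietrich, M. Opper and H. Sompolinsky, Phys. Rev. Lett. **82**, 2975 (1999); cond-mat/9811421.

[5] A. Montanari, F. Ruan, Y. Sohn and J. Yan, arXiv:1911.01544.

[6] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari, Ann. Statist. **49**, 1029 (2021).

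[7] L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu and J. Pennington, arXiv:2205.14846.

[8] G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz, arXiv:2512.03325.

[9] S. Hanneke and A. Kontorovich, arXiv:2609.17845.

[10] V. Cabannes and S. Vigogna, arXiv:2205.10055.

[11] A. György, T. Lattimore, N. Lazić and C. Szepesvári, arXiv:2506.23908.

[12] D. Sherrington and S. Kirkpatrick, Phys. Rev. Lett. **35**, 1792 (1975).

[13] G. Parisi, J. Phys. A **13**, L115 (1980); F. Guerra and F. L. Toninelli, Commun. Math. Phys. **230**, 71 (2002); M. Talagrand, Ann. Math. **163**, 221 (2006).

[14] M. Talagrand, J. Funct. Anal. **231**, 269 (2006); D. Panchenko, Electron. Commun. Probab. **13**, 241 (2008).

[15] M. Aizenman, J. L. Lebowitz and D. Ruelle, Commun. Math. Phys. **112**, 3 (1987); F. L. Toninelli, Europhys. Lett. **60**, 764 (2002).

[16] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Theorem 9.23.

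[17] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012), Theorem 1.6.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, J. ACM **36**, 929 (1989).

[19] D. Hsu, V. Muthukumar and J. Xu, arXiv:2009.10670.

[20] S. Chatterjee, math/0508213; P. Carmona and Y. Hu, Ann. Inst. H. Poincaré Probab. Statist. **42**, 215 (2006).

[21] A. Dembo, A. Montanari and S. Sen, Ann. Probab. **45**, 1190 (2017).

[22] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, New York, 1998), Theorem 2.3.6.
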